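# On the price of post-hoc inference for Regression and Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to serve many target metrics is to fit one predictive distribution and then output, for each metric, the prediction that is optimal under the fit. We determine how much this loses against the best procedure designed for each metric separately. Consider any model whose densities, or Poisson means, are affine in a parameter ranging over a convex body in $\mathbb R^d$. We show that one smoothed maximum likelihood estimator (MLE) is within a factor $O(d)$ of the minimax excess risk, simultaneously for every metric whose expected loss is affine in the parameter. For mixture likelihoods this covers every integrable loss. The bound holds at every sample size, with no condition on the design and no smoothness, convexity or boundedness of the loss. We prove that no fitted distribution can improve the order $d$ in general. For categorical data with $k$ outcomes and at least $k\log k$ samples, the optimal factor has order $\sqrt{k\log k}$, and it is attained by adding $\sqrt{(\log k)/k}$ to every count. Both the unsmoothed MLE and empirical risk minimization on the target metric can lose an unbounded factor.

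## 1 Introduction

A regression or forecasting model is often trained once and then used for many purposes. One user wants a mean, another wants a quantile, and a third has an inventory problem with very asymmetric costs. Each of them judges the model by a different *target metric*.

Awasthi et al. (2021) compare two ways of meeting these demands. *Target Metric Optimization* (TMO) minimizes the empirical value of the metric, so it trains once per metric. *MLE with post-hoc inference* fits a distribution once and outputs the prediction that is best under that distribution. They argue that the second approach is competitive with any estimator.

Their theory supports this claim when the error is a norm. If some estimator of a property is accurate with high probability, then so is the MLE, with the failure probability multiplied by a covering number. Their regression theorem treats the square loss under smoothness and strong convexity assumptions. The argument relies on the triangle inequality, which the excess risk of a general metric does not satisfy.

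For general metrics the claim fails even for a coin. Let $y\in\{0,1\}$ have mean $\theta$. Suppose that prediction $0$ costs nothing and prediction $1$ costs $y-\gamma$. Always predicting $0$ has excess risk at most $\gamma$. If $\theta=1/(2n)$, then with probability at least $1/2$ all $n$ samples are zero. The MLE and TMO then both predict $1$ and suffer excess risk $1/(2n)-\gamma$. The ratio is unbounded as $\gamma\to0$.

We therefore ask whether any single fit can be within a bounded factor of the best procedure for every target metric, and what the smallest factor is. Our *main contributions* are the following.

**Competitiveness for all metrics:** In Section 3 we prove that the MLE, smoothed by a barrier function, is $O(d)$-competitive in every $d$-dimensional affine model. The factor does not depend on the sample size, the design or the metric.

**Optimality of smoothed MLE:** In the same section we show that every fitted distribution loses a factor $\Omega(d)$ in a well-conditioned Poisson regression, however large the sample. We also show that without affine structure there may be no finite factor.

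**Applications:** In Section 4 we obtain guarantees for mixture regression under arbitrary losses, and for Poisson regression under the square, absolute and quantile losses.

**Optimal smoothing of counts:** In Section 5 we find the optimal factor, of order $\sqrt{k\log k}$, for distributions on $k$ outcomes. The rules of Laplace and of Krichevsky and Trofimov lose a factor $\Omega(k)$.

## 2 Prior Work on Post-hoc Inference

The competitive analysis of Awasthi et al. (2021) extends that of Acharya et al. (2017), and both concern the estimation of a property in a norm. Gneiting (2011) describes the optimal predictions for common metrics. Elmachtoub et al. (2023) compare plug-in decisions with direct optimization for smooth problems as the sample size grows. Yang and Yuan (2026) study local minimax risk and sample averages in linear stochastic optimization. In our setting the sample size is fixed, and the metric may depend on it.

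Bickel and Ritov (2003) and Cai et al. (2007) show that a nonparametric estimator cannot in general be optimal for a global loss and for many functionals at once. Omniprediction (Gopalan et al., 2022) and U-calibration (Kleinberg et al., 2023; Luo et al., 2024) give additive guarantees over classes of bounded losses. Our guarantee is multiplicative: each loss is compared with its own minimax risk, however small that is. Painsky and Wornell (2020) bound the excess risk of smooth convex proper losses by the KL divergence. Lemma 1 below is a comparison of this kind that needs no smoothness.

Add-constant rules have been analyzed for particular divergences by Braess and Sauer (2004) and Kamath et al. (2015). Compton et al. (2026) give optimal KL guarantees for mixtures of arbitrary known densities.

We use several known ideas. Two-point moduli in convex models go back to Donoho and Liu (1991), and the quadratic grid in Appendix A is standard in approximation theory (Ditzian and Totik, 1987). Barrier penalties and leverage scores are used in portfolio selection (Jézéquel et al., 2022), and our leave-one-out argument is related to that of Koren and Levy (2015). The quantity bounded in Lemma 3 appears in the analysis of online regret by Abernethy et al. (2009). For bounded losses, Shalev-Shwartz et al. (2010) show that it tends to zero in every learnable problem. We bound it by a constant times the minimax risk, using the random weights of Rubin (1981).

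## 3 Competitiveness of Smoothed MLE

**Notation:** The letters $c,C$ denote positive universal constants that may change from line to line. We write $P_\theta$ for the law of the whole training set, $\mathrm{TV}$ for total variation distance, and $[n]=\{1,\dots,n\}$.

**Affine Models:** Let $\Theta\subset\mathbb R^d$ be compact and convex with non-empty interior. The observations $z_1,\dots,z_n$ are independent. We call the model *affine* if one of the following holds.

- **(a)** Each $z_i$ has a density $f_i(z;\theta)$ that is an affine function of $\theta$ for every $z$.
- **(b)** Each $z_i$ is Poisson with a mean $f_i(\theta)\ge0$ that is an affine function of $\theta$.

The observations need not be identically distributed, so fixed designs are included. We define
$$\chi^2(\theta,\theta')=\sum_{i=1}^n\int\frac{(f_i(z;\theta)-f_i(z;\theta'))^2}{f_i(z;\theta')}\,dz ,$$
with $0/0=0$. In case (b) the integral is omitted, here and below.

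**Target Metrics:** A target metric consists of an arbitrary set of predictions $a$ and their expected losses $\ell(\theta,a)\in\mathbb R$. A prediction may be a number, a regression function or a downstream decision. The optimal risk and the excess risk are
$$H(\theta)=\inf_a\ell(\theta,a),\qquad \mathcal E(\theta,a)=\ell(\theta,a)-H(\theta).$$
We assume that $H$ is finite on $\Theta$ and that the infimum is attained, at some $a(\theta)$, when $\theta$ is an interior point.

The metric is *affine* if $\ell(\cdot,a)$ is affine for every $a$, after dropping a term that does not depend on $a$. Then $H$ is concave. If the law of the test point is affine in $\theta$, every integrable loss gives an affine metric.

Our benchmark is the minimax excess risk
$$R^*(\ell)=\inf_T\sup_{\theta\in\Theta}\mathbb E_\theta\,\mathcal E(\theta,T).$$
The infimum is over all randomized procedures, which may know both the model and the metric. TMO is one of them.

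**Definition 1.** A *fit* is a possibly randomized map from the training set to a predictive distribution. It is *$\rho$-competitive* for a class of metrics if, for every $\ell$ in the class and every $\theta\in\Theta$, the prediction that is optimal under the fit has expected excess risk at most $\rho R^*(\ell)$.

Our upper and lower bounds hold however ties between optimal predictions are broken.

**Smoothed MLE:** Let $B$ be a $\nu$-self-concordant barrier for $\Theta$, as defined in Appendix B. Every convex body has one with $\nu\le d$ (Nesterov and Nemirovskii, 1994; Lee and Yue, 2021). For a polytope one can use the logarithmic barrier, with $\nu$ equal to the number of facets. With $\mathcal L$ the negative log-likelihood, we define
$$\hat\theta=\arg\min_\theta\ \mathcal L(\theta)+16B(\theta). \tag{1}$$
This is a convex program that does not involve the metric. At inference time we output $a(\hat\theta)$.

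**General Competitiveness:** We compare with a benchmark that is even smaller than $R^*$, up to a constant. For $0<\eta\le1/2$ let
$$\omega_\eta(\ell)=\sup\Big\{\inf_a\,[\mathcal E(\theta,a)+\mathcal E(\theta',a)]:\ \mathrm{TV}(P_\theta,P_{\theta'})\le\eta\Big\}.$$
Integrating the two excess risks of any procedure against $\min(P_\theta,P_{\theta'})$, which has mass at least $1/2$, gives
$$\omega_\eta(\ell)\le4R^*(\ell). \tag{2}$$

**Theorem 1.** *For every affine model, every affine metric, every $\theta^*\in\Theta$ and every $0<\eta\le1/2$,*
$$\mathbb E_{\theta^*}\,\mathcal E(\theta^*,a(\hat\theta))\le C(d+\nu)\,\eta^{-2}\,\omega_\eta(\ell).$$
*In particular, if $\nu\le d$, the smoothed MLE is $Cd$-competitive for all affine metrics.*

The proof has two parts. For $t>0$ such that $\theta'+t(\theta'-\theta)\in\Theta$, define
$$J_t(\theta,\theta')=(1+t)H(\theta')-tH(\theta)-H(\theta'+t(\theta'-\theta))\ \ge0 .$$
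For $a=a(\theta')$ we have $(1+t)H(\theta')=t\,\ell(\theta,a)+\ell(\theta'+t(\theta'-\theta),a)$. Therefore
$$\mathcal E(\theta,a(\theta'))\le J_t(\theta,\theta')/t. \tag{3}$$

**Lemma 1.** *Let $\theta,\theta'\in\Theta$ and $0<t\le1/2$, and suppose that $\theta'+2t(\theta'-\theta)\in\Theta$. Then every affine metric satisfies*
$$J_t(\theta,\theta')\le C\big(1+t\,\eta^{-2}\chi^2(\theta,\theta')\big)\,\omega_\eta(\ell).$$

Thus two numbers control all metrics at once. One is the $\chi^2$ error of the fit. The other is how far the segment from the truth to the fit can be extended inside $\Theta$. The unsmoothed MLE may lie on the boundary, where no extension is possible. The barrier controls both numbers. Write $\|h\|_\theta=(h^\top\nabla^2B(\theta)h)^{1/2}$.

**Lemma 2.** *In every affine model and for every $\theta^*\in\Theta$,*
$$\mathbb E\,\chi^2(\theta^*,\hat\theta)+\mathbb E\,\|\theta^*-\hat\theta\|_{\hat\theta}\le C(d+\nu).$$

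We prove Lemma 1 in Appendix A, and Lemma 2 and Theorem 1 in Appendix B.

**Optimality of the Factor:** Classical efficiency theory might suggest that the factor $d$ disappears in large samples. It does not, even for fits that lie outside the model.

**Theorem 2.** *Consider Poisson regression with means $\langle x_i,\theta\rangle$ and $\Theta=[1,4]^d$, where the design repeats each standard basis vector $\Lambda\ge1$ times. If a fit with finite mean is $\rho$-competitive for all affine metrics, then $\rho\ge cd$.*

Some restriction to affine metrics is also necessary. We say that a family $\{p_\theta\}$ has *identifiable mixtures* if $\int p_\theta\,d\pi(\theta)$ determines the probability measure $\pi$.

**Proposition 1.** *Let $\Theta$ be a non-degenerate compact interval and let the test response have law $p_\theta$. Suppose that $p_\theta$ and $P_\theta$ are continuous in total variation and that $\{p_\theta\}$ has identifiable mixtures. Then no fit is $\rho$-competitive for all bounded losses, for any finite $\rho$.*

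This applies to the Poisson, Gaussian location and Pareto scale families. Both lower bounds are proved in Appendix C.

## 4 Applications of the Competitiveness Result

### 4.1 Mixture Regression

Let $q_1,\dots,q_k$ be fixed conditional densities, and suppose that
$$p(y\mid x;\theta)=\sum_{j=1}^k\theta_j\,q_j(y\mid x)$$
for unknown weights $\theta$ in the simplex. The components may be discrete, continuous or heavy tailed, and their supports may differ. The design may be fixed or i.i.d., and the test covariates may follow a different law.

With the logarithmic barrier, (1) maximizes $\sum_i\log p(y_i\mid x_i;\theta)+16\sum_j\log\theta_j$. Every integrable loss is affine in this model, so Theorem 1 gives the following.

**Corollary 1.** *The smoothed mixture MLE is $Ck$-competitive for all integrable losses.*

This includes the square, absolute, percentage, quantile and logarithmic losses whenever their expectations exist. It also includes discontinuous and non-convex losses.

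### 4.2 Poisson Regression

Let $y_i$ be Poisson with mean $\langle x_i,\theta\rangle\ge0$, as in Awasthi et al. (2021). We allow any design and any convex body $\Theta$, and the means may be arbitrarily close to zero. Take a barrier with $\nu\le d$.

The square loss under any test covariance is affine. So is every Bregman loss for the mean, and every decision problem whose cost is linear in demand. The absolute and quantile losses are not affine, but they can be compared with affine metrics.

**Corollary 2.** *The smoothed Poisson MLE is $Cd$-competitive for all affine metrics. For the $\tau$-quantile loss averaged over fresh responses at the design points, the same fit is $Cd/\min(\tau,1-\tau)^3$-competitive.*

Taking $\tau=1/2$ gives the mean absolute error. We prove the quantile statement in Appendix D.

## 5 Choice of Smoothing

Particular models can have a factor much smaller than $d$. We now treat the most basic one, in which we observe $n$ i.i.d. samples from an arbitrary distribution $p$ on $k\ge2$ outcomes. Every finite loss gives an affine metric. Let $N_j$ be the count of outcome $j$, and consider
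$$\hat p_j=\frac{N_j+\alpha}{n+\alpha k},\qquad \alpha=\sqrt{\frac{\log k}{k}}. \tag{4}$$
This is the MLE with the logarithmic barrier weighted by $\alpha$.

**Theorem 3.** *For $n\ge\sqrt{k\log k}$, the fit (4) is $C\sqrt{k\log k}$-competitive for all target metrics. For $n\ge k\log k$, every fit that is $\rho$-competitive for all target metrics has $\rho\ge c\sqrt{k\log k}$.*

In this model TMO coincides with post-hoc inference from the unsmoothed MLE. By the example in the introduction, the worst-case risk of (4) can therefore be smaller than that of TMO by an unbounded factor. It is never larger by more than $C\sqrt{k\log k}$.

The upper bound requires a lower bound on $R^*$ that is stronger than (2). The following lemma states that the expected optimism of empirical risk minimization never exceeds a constant times the minimax excess risk. We write $\hat P_m$ for the empirical distribution of $m$ samples from $p$.

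**Lemma 3.** *There is a universal $n_0$ such that, for $n\ge n_0$ and $n/3\le m\le n$, every $k$, every metric and every $p$ satisfy*
$$H(p)-\mathbb E H(\hat P_m)\le C R^*(\ell).$$

We prove Lemma 3 and Theorem 3 in Appendix E.

**Discussion:** In affine models, training once and inferring post hoc has a price that is independent of the sample size. A smoothed MLE pays the smallest possible price, both in the worst case over models and for categorical data. Our results assume a well-specified model and compare worst-case risks. They do not cover mixture components that are learnt by a network. It remains open to determine the optimal factor for each individual affine model.

## References

- J. Abernethy, A. Agarwal, P. Bartlett and A. Rakhlin. A stochastic view of optimal regret through minimax duality. *COLT*, 2009.
- J. Acharya, H. Das, A. Orlitsky and A. T. Suresh. A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. *ICML*, 2017.
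- P. Awasthi, A. Das, R. Sen and A. T. Suresh. On the benefits of maximum likelihood estimation for regression and forecasting. arXiv:2106.10370, 2021.
- P. Bickel and Y. Ritov. Nonparametric estimators which can be "plugged-in". *Annals of Statistics*, 2003.
- D. Braess and T. Sauer. Bernstein polynomials and learning theory. *Journal of Approximation Theory*, 2004.
- T. Cai, M. Low and L. Zhao. Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli*, 2007.
- S. Compton, G. Lugosi, J. Mourtada, J. Qian and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. Preprint, 2026.
- Z. Ditzian and V. Totik. *Moduli of Smoothness*. Springer, 1987.
- D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.
- A. Elmachtoub, H. Lam, H. Zhang and Y. Zhao. Estimate-then-optimize versus integrated-estimation-optimization versus sample average approximation: a stochastic dominance perspective. Preprint, 2023.
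- T. Gneiting. Making and evaluating point forecasts. *Journal of the American Statistical Association*, 2011.
- P. Gopalan, A. Kalai, O. Reingold, V. Sharan and U. Wieder. Omnipredictors. *ITCS*, 2022.
- R. Jézéquel, D. Ostrovskii and P. Gaillard. Efficient and near-optimal online portfolio selection. Preprint, 2022.
- S. Kamath, A. Orlitsky, D. Pichapati and A. T. Suresh. On learning distributions from their samples. *COLT*, 2015.
- R. Kleinberg, R. Paes Leme, J. Schneider and Y. Teng. U-calibration: forecasting for an unknown agent. *COLT*, 2023.
- T. Koren and K. Levy. Fast rates for exp-concave empirical risk minimization. *NeurIPS*, 2015.
- Y. T. Lee and M.-C. Yue. Universal barrier is $n$-self-concordant. *Mathematics of Operations Research*, 2021.
- H. Luo, S. Senapati and V. Sharan. Optimal multiclass U-calibration error and beyond. *NeurIPS*, 2024.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
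- Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
- A. Painsky and G. Wornell. Bregman divergence bounds and universality properties of the logarithmic loss. *IEEE Transactions on Information Theory*, 2020.
- D. Rubin. The Bayesian bootstrap. *Annals of Statistics*, 1981.
- S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.
- H. Yang and M. Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.

## A Comparing a Target Metric with the $\chi^2$ Divergence

**Proof of Lemma 1.** Write $\chi^2=\chi^2(\theta,\theta')$, $\omega=\omega_\eta(\ell)$, $b=1+t\le3/2$ and $\theta_s=\theta+s(\theta'-\theta)$.

*Distances along the line.* Let $f_s$ be any one of the densities or means at $\theta_s$. It is affine in $s$ and non-negative on $[0,1+2t]$. Hence $f_s\ge sf_1$ on $[0,1]$ and $f_s\ge f_1/2$ on $[1,b]$. In both cases $f_s\ge sf_1/3$. If $f_1=0$, then $f_s$ vanishes identically. Otherwise, integrating the derivative of $\sqrt{f_s}$ gives
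$$|\sqrt{f_{s'}}-\sqrt{f_s}|\le\sqrt3\,\frac{|f_1-f_0|}{\sqrt{f_1}}\,(\sqrt{s'}-\sqrt s),\qquad 0\le s\le s'\le b .$$

The squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$ bounds $\mathrm{TV}^2$ and is subadditive over products. For Poisson laws with means $\mu,\mu'$ it is at most $(\sqrt\mu-\sqrt{\mu'})^2$. Therefore
$$\mathrm{TV}(P_{\theta_s},P_{\theta_{s'}})^2\le3\chi^2(\sqrt{s'}-\sqrt s)^2 .$$
Let $M=\max\{2,\lceil\sqrt{18\chi^2}/\eta\rceil\}$, and put $s_j=bj^2/M^2$ for $0\le j\le M$. Any two points of $[s_{j-1},s_{j+1}]$ then have laws within total variation $\eta$.

*Curvature of the optimal risk.* Let $h(s)=H(\theta_s)$. Take a subinterval of some $[s_{j-1},s_{j+1}]$, and a prediction $a$ that nearly attains the infimum in the definition of $\omega$ for its endpoints. The function $\ell(\theta_s,a)$ is affine and bounds $h$ from above. So $h$ exceeds its chord on that subinterval by at most $\omega$.

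Let $\bar h$ be the piecewise linear interpolant of $h$ on the grid. Then $h\le\bar h+\omega$, and
$$\bar h(s)=\text{(an affine function)}-\sum_{j=1}^{M-1}\kappa_j(s-s_j)_+,\qquad\kappa_j\ge0 .$$
Put $l_j=s_j-s_{j-1}\ge bj/M^2$. At $s_j$, the function $h$ exceeds its chord over $[s_{j-1},s_{j+1}]$ by $\kappa_jl_jl_{j+1}/(l_j+l_{j+1})\ge\kappa_jl_j/2$. Hence $\kappa_js_j\le2j\omega$.

*Summation.* We have $J_t=b\,h(1)-t\,h(0)-h(b)$. This linear functional of $h$ vanishes on affine functions. On $-(s-s_j)_+$ it equals $b-s_j-b(1-s_j)_+\le ts_j$. Therefore
$$J_t\le b\omega+t\sum_j\kappa_js_j\le(3/2+tM^2)\,\omega .$$
The lemma follows since $M^2\le4+36\chi^2/\eta^2$. ∎

## B Proof of Competitiveness of Smoothed MLE

A $C^3$ convex function $F$ on the interior of $\Theta$ that tends to infinity at the boundary is *self-concordant* if $|D^3F[h,h,h]|\le2(D^2F[h,h])^{3/2}$. It is a *$\nu$-self-concordant barrier* if also $(DF[h])^2\le\nu D^2F[h,h]$. Its Hessian is positive definite because $\Theta$ is bounded. Self-concordance is preserved when we multiply by a constant that is at least $1$, and when we add the negative logarithm of a positive affine function.

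We use the following facts (Nesterov, 2004, Sections 4.1 and 4.2), where $x$ is an interior point.

- **(F1)** If $\|h\|_x\le1$, then $x+h\in\Theta$.
- **(F2)** If $y$ is interior and $r=\|y-x\|_x$, then $\langle\nabla B(y)-\nabla B(x),y-x\rangle\ge r^2/(1+r)$.
- **(F3)** For all $y\in\Theta$, $\langle\nabla B(x),y-x\rangle\le\nu$.
- **(F4)** If $F$ is self-concordant and $\delta^2=\nabla F(x)^\top\nabla^2F(x)^{-1}\nabla F(x)<1$, then the minimizer of $F$ is within $\delta/(1-\delta)$ of $x$ in the norm defined by $\nabla^2F(x)$.

By (F1), every affine function $f$ that is non-negative on $\Theta$ satisfies
$$|\langle\nabla f,h\rangle|\le f(x)\|h\|_x . \tag{5}$$

**Proof of Lemma 2.** We first treat case (a). Write $f_i(\theta)=f_i(z_i;\theta)$, which is almost surely positive on the interior. Let $F=16B-\sum_i\log f_i$ and $r=\|\theta^*-\hat\theta\|_{\hat\theta}$.

*Optimality condition.* Since $\nabla F(\hat\theta)=0$ and each $f_i$ is affine,
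$$G:=16\langle\nabla B(\hat\theta),\hat\theta-\theta^*\rangle=\sum_i\Big(1-\frac{f_i(\theta^*)}{f_i(\hat\theta)}\Big).$$
By (F3), $G\ge-16\nu$. Let $y$ be the midpoint of $\hat\theta$ and $\theta^*$. Then (F2) and (F3) give
$$r-2\le\frac{r^2}{2+r}\le\langle\nabla B(y)-\nabla B(\hat\theta),\theta^*-\hat\theta\rangle\le2\nu+\frac G{16}. \tag{6}$$
As $G\le n$, inequalities (5) and (6) bound every ratio $f_i(z;\theta^*)/f_i(z;\hat\theta)$ by $3+2\nu+n$. The same bound holds for a fit that omits one observation. All expectations below are therefore finite.

*Stability.* Let $\hat\theta_i$ minimize $F_i=F+\log f_i$, so that $\hat\theta_i$ is independent of $z_i$. Put
$$g_i=\nabla f_i/f_i(\hat\theta)=\nabla F_i(\hat\theta),\qquad\delta_i^2=g_i^\top\nabla^2F_i(\hat\theta)^{-1}g_i .$$
Since $\nabla^2F_i\succeq16\nabla^2B$, inequality (5) gives $\delta_i\le1/4$. By the Sherman–Morrison formula,
$$\sum_i\frac{\delta_i^2}{1+\delta_i^2}=\sum_ig_i^\top\nabla^2F(\hat\theta)^{-1}g_i\le d,$$
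so $\sum_i\delta_i^2\le17d/16$.

Define $\varepsilon_i(z)$ by $f_i(z;\hat\theta_i)=(1+\varepsilon_i(z))f_i(z;\hat\theta)$, ignoring points $z$ at which the density vanishes for all $\theta$. By (F4), the vector $\hat\theta_i-\hat\theta$ has length at most $4\delta_i/3$ in the norm of $\nabla^2F_i(\hat\theta)$. The Cauchy–Schwarz inequality and (5) now give
$$|\varepsilon_i(z_i)|\le\tfrac43\delta_i^2\le\tfrac1{12},\qquad\sup_z|\varepsilon_i(z)|\le\delta_i/3. \tag{7}$$

*Leave-one-out error.* Let $u_i=f_i(\theta^*)/f_i(\hat\theta_i)$. Let $X_i$ be the expected $\chi^2$ divergence of $f_i(\cdot;\theta^*)$ from $f_i(\cdot;\hat\theta_i)$, and let $X=\sum_iX_i$. Integrating over $z_i$, and using $u^2\le4(u-1)^2$ for $u\ge2$, we get
$$\mathbb Eu_i=1+X_i,\qquad\mathbb E[u_i\mathbf 1\{u_i>2\}]\le4X_i .$$
Since $G=\sum_i(1-u_i)-\sum_iu_i\varepsilon_i(z_i)$, it follows from (7) that
$$\mathbb EG\le-X+2\,\mathbb E\sum_i|\varepsilon_i(z_i)|+\frac{4X}{12}\le3d-\frac23X .$$
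Together with $G\ge-16\nu$ and (6), this gives $X+\mathbb Er\le C(d+\nu)$.

Finally, $(a+b)^2\le2a^2+2b^2$ and the second bound in (7) give
$$\mathbb E\chi^2(\theta^*,\hat\theta)\le2\cdot\tfrac{13}{12}X+\tfrac29\,\mathbb E\sum_i\delta_i^2\le C(d+\nu).$$

*Case (b).* For a large integer $m$, replace $z_i$ by $m$ independent Bernoulli variables with mean $f_i(\theta)/m$. This is a model of type (a), and its $\chi^2$ is at least that of the Poisson model. Fix the vector of success counts. Up to a constant, the Bernoulli objective differs from the Poisson objective by a term that tends to zero uniformly on $\Theta$. Its minimizer therefore converges to the unique Poisson minimizer, which is interior. The binomial probabilities converge to the Poisson probabilities, so Fatou's lemma transfers the bound. ∎

**Proof of Theorem 1.** Take $t=1/(2\max\{1,r\})$. By (F1), $\hat\theta+2t(\hat\theta-\theta^*)\in\Theta$. Inequality (3) and Lemma 1 give
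$$\mathcal E(\theta^*,a(\hat\theta))\le C\big(1+r+\eta^{-2}\chi^2(\theta^*,\hat\theta)\big)\,\omega_\eta(\ell).$$
Take expectations and apply Lemma 2. The last claim follows from (2) with $\eta=1/2$. ∎

## C Lower Bounds for Arbitrary Fits

**Proof of Theorem 2.** Let $y_1,\dots,y_d$ be fresh responses at the $d$ covariate values, and let $\tilde\theta$ be their mean under the fit. We use two kinds of metric.

First, let prediction $0$ cost nothing and let prediction $1$ cost $y_j-1+\gamma$, where $\gamma>0$. Prediction $0$ is optimal throughout $\Theta$, so $R^*=0$. The fit predicts $1$ whenever $\tilde\theta_j<1-\gamma$. Since $\gamma$ is arbitrary, a finite $\rho$ forces $\tilde\theta_j\ge1$ almost surely.

Second, for $S\subseteq[d]$ take the square loss for predicting $\sum_{j\in S}y_j$. The sample means show that $R^*\le4d\epsilon^2$, where $\epsilon=\Lambda^{-1/2}$. Hence, for every $\theta$ and $S$,
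$$\Big|\mathbb E_\theta\sum_{j\in S}(\tilde\theta_j-\theta_j)\Big|\le2\epsilon\sqrt{\rho d}. \tag{8}$$

Draw the $\theta_j$ independently and uniformly from $\{(1+\epsilon)^l:l=0,1,2\}$, and define
$$M_l=\frac3{d\epsilon}\,\mathbb E\sum_j(\tilde\theta_j-1)\mathbf 1\{\theta_j=(1+\epsilon)^l\}.$$
Apply (8) to the three level sets of each $\theta$ and average. With $b=6\sqrt{\rho/d}$ we obtain
$$M_0\le b,\qquad M_1\ge1-b,\qquad M_2\le3+b .$$

Let $p_l$ be the joint mass function of the $\Lambda$ observations for one coordinate at level $l$. A direct calculation gives $p_0p_2=e^{-\Lambda\epsilon^2}p_1^2=p_1^2/e$. Since $\tilde\theta_j-1\ge0$, the Cauchy–Schwarz inequality gives $M_1^2\le eM_0M_2$. This is impossible if $b\le1/12$. Therefore $\rho\ge d/72^2$. ∎

**Proof of Proposition 1.** The functions $\theta\mapsto\mathbb E_\theta\phi(y)$, with $\phi$ bounded, are dense in $C(\Theta)$. Indeed, a signed measure that annihilates them has positive and negative parts with equal mass and equal mixtures, so it is zero.

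Fix $K\ge24$, and choose distinct $\theta_1,\dots,\theta_K$ with $\mathrm{TV}(P_{\theta_1},P_{\theta_j})\le1/4$. Take continuous functions $g_j:\Theta\to[0,1]$ with disjoint supports and $g_j(\theta_j)=1$. Approximating $g_j+1/(2K)$ within $1/(2K)$ gives bounded functions $\phi_j$ such that, for all $\theta$,
$$\mathbb E_\theta\phi_j\ge0,\qquad\sum_j\mathbb E_\theta\phi_j\le2,\qquad\mathbb E_{\theta_j}\phi_j\ge1 .$$

Let $q$ be a $\rho$-competitive fit. In the metrics below, prediction $0$ costs nothing. If prediction $1$ costs $3-\sum_{j\in S}\phi_j(y)$, then $R^*=0$. Hence, almost surely, $\sum_{j\in S}\mathbb E_q\phi_j\le3$ for all $S\subseteq[K]$.

Put $\gamma=12/K$. At most $K/4$ indices can have $\mathbb E_q\phi_j\ge\gamma$. So for some $j$, the event $\mathbb E_q\phi_j<\gamma$ has probability at least $3/4$ under $\theta_1$, and at least $1/2$ under $\theta_j$.

For this $j$, let prediction $1$ cost $\gamma-\phi_j(y)$. Always predicting $1$ shows that $R^*\le\gamma$. At $\theta_j$ the fit has expected excess risk at least $(1-\gamma)/2\ge1/4$. Thus $\rho\ge K/48$, and $K$ is arbitrary. ∎

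## D Quantile Losses for Poisson Regression

**Proof of Corollary 2.** Put $\bar\tau=\min(\tau,1-\tau)$, and let $F_\mu$ be the Poisson distribution function. Negative predictions are dominated by $0$. For $a\ge0$, the expected quantile loss is $\int_0^a(F_\mu(\lfloor x\rfloor)-\tau)\,dx$ plus a term that does not depend on $a$.

Define $m_j$ by $F_{m_j}(j)=\tau$. These numbers increase to infinity. The function $g_j(\mu)=-\partial_\mu F_\mu(j)=e^{-\mu}\mu^j/j!$ is a log-concave density in $\mu$. Let $D_j$ be its maximum. A log-concave density is a concave function of its own distribution function, so
$$\min\{F_\mu(j),1-F_\mu(j)\}\,D_j\le g_j(\mu)\le D_j. \tag{9}$$

Consider the affine metric
$$\tilde\ell(\mu,a)=\int_0^aD_{\lfloor x\rfloor}(m_{\lfloor x\rfloor}-\mu)\,dx .$$
The two integrands have the same sign, which changes at most once as $x$ grows. So the two metrics have the same optimal predictions. Each excess risk is the integral of the absolute integrand between $a$ and an optimal prediction. By (9), $\mathcal E\le\tilde{\mathcal E}$.

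Now suppose that the Poisson laws with means $\mu<\mu'$ are within $\eta=\bar\tau/2$ in total variation. If $m_j\in(\mu,\mu')$, then (9) gives $g_j\ge\eta D_j$ on $[\mu,\mu']$. Put
$$\Sigma=\sum_{j:\,\mu<m_j<\mu'}D_j\min\{m_j-\mu,\mu'-m_j\}.$$
For each such $j$, almost every $x\in[j,j+1)$ contributes to one of the two excess risks of any prediction $a$. Hence $\mathcal E(\mu,a)+\mathcal E(\mu',a)\ge\eta\Sigma$. On the other hand, a prediction that is optimal at $(\mu+\mu')/2$ has $\tilde{\mathcal E}(\mu,a)+\tilde{\mathcal E}(\mu',a)\le\Sigma$.

Averaging over the design points gives $\omega_\eta(\tilde\ell)\le\omega_\eta(\ell)/\eta\le4R^*(\ell)/\eta$. Apply Theorem 1 to $\tilde\ell$. ∎

## E Competitiveness for Categorical Data

### E.1 Proof of Lemma 3

Subtract $\inf_a\ell(y,a)$ from the loss of each outcome $y$. This changes neither side of the claim. Now $H$ vanishes at point masses, and $0\le H\le\Omega:=\sup_pH(p)<\infty$. We extend $\ell$ and $H$ homogeneously to non-negative measures, so that $H$ remains concave.

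Let $O=\sup_p[H(p)-\mathbb EH(\hat P_m)]$, and fix a procedure $T$ with worst-case excess risk $R$. Let $X_1,\dots,X_m$ be i.i.d. from $p$, and let $W_1,\dots,W_m$ be independent standard exponentials. Put
$$S_r=\sum_{i\le r}\delta_{X_i},\qquad S=S_m,\qquad Q=\sum_{i\le m}W_i\delta_{X_i},\qquad U=H(mp)-\mathbb EH(Q).$$
With $r=m-\lceil m/128\rceil$, let $V=S_r+(m-r)p$. We bound the three increments of $H$ along $mp,V,S,Q$.

*Step 1: from $S$ to $Q$.* Given $W$, draw independent $K_i\sim\mathrm{Poisson}(6W_i)$, and list $K_i$ copies of each $X_i$ in uniformly random order. Given $X$, $W$ and its length, this list is i.i.d. from $Q$ normalized to have mass one.

Unconditionally, the $K_i$ are i.i.d. geometric with mean $6$. Since $n\le3m$, the event $E=\{\sum_iK_i\ge n\}$ fails with probability at most $e^{-cn}$. On $E$ we run $T$ on the first $n$ entries.

Let $Z=\sum_i(K_i-6)\delta_{X_i}$. Since $\mathbb E[W_i\mid K_i]=(1+K_i)/7$, the conditional mean of $Q$ given $(X,K)$ is $\bar Q=S+Z/7$. Outside $E$ its mass is at most $m$. Hence
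$$mR\ge\mathbb E\big[\mathbf 1_E(\ell(Q,T)-H(Q))\big]\ge\mathbb EH(\bar Q)-\mathbb EH(Q)-m\Omega e^{-cn}.$$

Put $L=\log(7/6)$. The variable $K_i'=\lfloor W_i/L\rfloor$ has the same law as $K_i$. By memorylessness, $\mathbb E[W_i\mid K_i']=1+L(K_i'-6)$. So $S+LZ$ is a non-negative measure, and Jensen's inequality gives $\mathbb EH(S+LZ)\ge\mathbb EH(Q)$.

Moreover $\bar Q=\gamma(S+LZ)+(1-\gamma)S$, where $\gamma=1/(7L)<1$. By concavity, $\mathbb EH(\bar Q)-\mathbb EH(Q)\ge(1-\gamma)(\mathbb EH(S)-\mathbb EH(Q))$. Therefore
$$\mathbb EH(S)-\mathbb EH(Q)\le Cm(R+\Omega e^{-cn}). \tag{10}$$

*Step 2: from $V$ to $S$.* Draw $n$ indices uniformly from $[m]$ and run $T$ on the corresponding $X_i$. Given $X$, these form a sample from $S/m$. The expected number of unused indices is $m(1-1/m)^n\ge m/64$. So with probability at least $1/128$, at most $r$ distinct indices are used.

Fix such a sequence of indices. Conditioning on $r$ of the $X_i$ that include all those used shows that $\mathbb E\,\ell(S,T)\ge\mathbb EH(V)$. Excess risk is non-negative for all other sequences, so
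$$\mathbb EH(V)-\mathbb EH(S)\le128\,mR. \tag{11}$$

*Step 3: from $mp$ to $V$.* The sum of the $r$ largest weights has expectation
$$s=r\Big(1+\sum_{j=r+1}^m\frac1j\Big)\ge\frac{129}{128}\,r .$$
Condition on the unordered list of the $r$ points that carry these weights. The resulting conditional mean of $Q$ has the law of $V'=(s/r)S_r+(m-s)p$. Hence $\mathbb EH(V')\ge\mathbb EH(Q)$. Since $V=(r/s)V'+(1-r/s)mp$, concavity gives
$$H(mp)-\mathbb EH(V)\le\tfrac{128}{129}\,U. \tag{12}$$

Adding (10), (11) and (12) yields $U\le Cm(R+\Omega e^{-cn})$. Jensen's inequality also gives $\mathbb EH(Q)\le\mathbb EH(S)$. Therefore
$$O\le C(R+\Omega e^{-cn}). \tag{13}$$

*Step 4: removing $\Omega$.* Let $p_0=p$, and let $p_{j+1}$ be the empirical distribution of $m$ samples from $p_j$. Then $\mathbb E(1-\|p_j\|_2^2)\le(1-1/m)^j$. An empirical distribution that is not a point mass has $1-\|p_j\|_2^2\ge1/m$. So the expected time to reach a point mass is at most $m^2$.

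Each step lowers $H$ by at most $O$ in conditional expectation, and $H$ vanishes at point masses. Thus $\Omega\le m^2O$. For $n\ge n_0$, the last term of (13) can be absorbed into the left side. Letting $R$ decrease to $R^*(\ell)$ completes the proof. ∎

### E.2 Upper bound in Theorem 3

Write $R^*=R^*(\ell)$. Split the sample into parts of sizes $n'=\lfloor n/2\rfloor$ and $n''=\lceil n/2\rceil$, with empirical distributions $P'$ and $P''$. Let $u$ be uniform on the $k$ outcomes. Then
$$\hat p=w'P'+w''P''+\beta u,\qquad(w',w'',\beta)=\frac{(n',n'',\alpha k)}{n+\alpha k}.$$
Since $\alpha k\le n$, we have $\beta\le1/2$ and $w'\ge1/6$. Let $N_j''$ be the counts in the second part, and define
$$A=\max_j\frac{2np_j}{N_j''+\alpha},\qquad t=\frac1{600\sqrt{k\log k}} .$$
Coordinatewise, $\hat p\ge w''P''+\beta u\ge p/A$.

If the $j$-th ratio exceeds $x\ge8$, then $np_j>\alpha x/2$ and $N_j''$ is less than half its mean. The Chernoff bound therefore gives $\Pr(A>x)\le ke^{-\alpha x/32}$. In particular,
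$$\Pr(A>1/t)\le k^{-16},\qquad\|A\|_{L^4}\le Ck .$$

*The event $A>1/t$.* We have $\hat p_j\ge(p_j+1/n)/(A+2/\alpha)$, so
$$\chi^2(p,\hat p)\le(A+2/\alpha)Y,\qquad Y=\sum_j\frac{(n\hat p_j-np_j)^2}{np_j+1}.$$
Since $|n\hat p_j-np_j|\le|N_j-np_j|+k$, the fourth moment of the binomial gives $\|Y\|_{L^2}\le Ck^3$. Apply (2), (3) and Lemma 1 with step $1/(2\max\{1,A\})$. This gives
$$\mathcal E(p,a(\hat p))\le C(1+A+2/\alpha)(1+Y)R^* .$$
By Hölder's inequality, the event $A>1/t$ contributes at most $CR^*$ to the expected excess risk.

The same inequality bounds the whole expectation by $Ck^4R^*$. This settles the case $n<n_0$, in which $k$ is bounded. From now on $n\ge n_0$.

*The event $A\le1/t$.* We use Lemma 3 in the following form. Let $\xi$ be a fixed non-negative measure of mass $1-s$, where $0\le s\le1$. Samples from $q$ can be converted into samples from $sq+\xi$. So the metric $(q,a)\mapsto\ell(sq+\xi,a)$ has minimax excess risk at most $R^*$. Hence, for $P\in\{P',P''\}$,
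$$H(sp+\xi)-\mathbb EH(sP+\xi)\le CR^*. \tag{14}$$

Condition on $P''$, and suppose that $A\le1/t$. Then $(1+t)\hat p-tp$ equals $(1+t)w'P'$ plus a fixed non-negative measure. Apply (14) to the last term of $J_t(p,\hat p)$, and Jensen's inequality to the first. With $\hat p'=w'p+w''P''+\beta u$, we get
$$\mathbb E[J_t(p,\hat p)\mid P'']\le J_t(p,\hat p')+CR^* .$$

Since $w'\ge t$, the measure $(1+t)\hat p'-tp$ equals $(1+t)w''P''$ plus a fixed non-negative measure, for every value of $P''$. So $J_t(p,\hat p')$ is always defined and non-negative, and we may drop the restriction on $A$. The same argument then gives
$$\mathbb EJ_t(p,\hat p')\le J_t(p,\bar p)+CR^*,\qquad\bar p=(1-\beta)p+\beta u .$$

The point $\bar p+2t(\bar p-p)$ lies in the simplex, and $\chi^2(p,\bar p)\le n\beta/(1-\beta)=\alpha k$. Lemma 1 gives $J_t(p,\bar p)\le C(1+t\alpha k)R^*$. By (3), the event $A\le1/t$ contributes at most
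$$C(1/t+\alpha k)R^*\le C\sqrt{k\log k}\,R^* .\qquad∎$$

### E.3 Lower bound in Theorem 3

Label the outcomes $0,1,\dots,d$, where $d=k-1$. Every fit has $\rho\ge1$, so we may assume $d\ge25$. Put $\mu=(\log d)/4$, and let $S$ be a uniformly random subset of $[d]$ of size $\lfloor d/2\rfloor$. Let $p_S$ give mass $\mu/n$ to each element of $S$ and the remaining mass to $0$. Write $V=[d]\setminus S$, and let $q$ be the fit.

*A metric that punishes too much smoothing.* Let $a\in[1/(n+1),1]$, with loss $a-\mathbf 1\{y\in V\}\log a$. If $V$ has probability $x$, the optimal risk is at least $x-x\log x$.

Let $N_V$ be the number of samples in $V$. The rule $T=(N_V+1)/(n+1)$ satisfies $\mathbb ET\le x+1/(n+1)$ and $\mathbb E[x/T]\le1$. Jensen's inequality then gives $R^*\le1/(n+1)$. Under $p_S$, the excess risk of the fit is at least $q(V)-1/(n+1)$. Hence
$$\mathbb E\,q(V)\le(\rho+1)/n. \tag{15}$$
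This already shows that adding a fixed constant to each count loses a factor $\Omega(k)$.

*A metric that punishes too little smoothing.* Put $\gamma=16(\rho+1)/(nd)$. Let prediction $0$ cost nothing, and let prediction $j\in S$ cost $\mathbf 1\{y=j\}-\gamma$. Always predicting $0$ shows that $R^*\le\gamma$. If $q(j)<\gamma$ for some $j\in S$, the fit predicts an element of $S$, and its excess risk is at least $\mu/n-\gamma$.

Let $D$ be the set of unobserved $j\in[d]$ with $q(j)<\gamma$. By (15) and Markov's inequality, $q(V)\le\gamma d/4$ with probability at least $3/4$. On this event $|D|\ge d/4$, since no element of $V$ is ever observed.

Each element of $S$ is unobserved with probability $(1-\mu/n)^n\ge d^{-1/2}$, and these events are pairwise negatively correlated. The expected number of unobserved elements of $S$ is at least $2$. By Chebyshev's inequality, there is at least one with probability at least $1/2$.

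So with probability at least $1/4$, we have $|D|\ge d/4$ and fewer than $\lfloor d/2\rfloor$ distinct non-zero outcomes are observed. This event is determined by the data and the fit. Given these, $S$ is uniform among the sets of its size that contain the observed non-zero outcomes. It therefore meets $D$ with conditional probability at least $1/4$.

Averaging the competitive guarantee over $S$ gives $\rho\gamma\ge(\mu/n-\gamma)/16$. This rearranges to $16(16\rho+1)(\rho+1)\ge\mu d$. Since $\rho\ge1$, we conclude that $\rho\ge c\sqrt{k\log k}$. ∎
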